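\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\CPL}{\mathbf{CPL}}
\newcommand{\G}{\mathbf{CPL}^{\rhd}}
\newcommand{\HA}{\mathsf{HA}}
\newcommand{\PA}{\mathsf{PA}}
\newcommand{\Prov}{\mathrm{Pr}}
\newcommand{\bb}{\mathit{bb}}
\newcommand{\pres}{\rightsquigarrow}

\title{Arithmetical Completeness of\\ Guarded Constructive Provability Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The constructive provability logic of Simmons and Toninho has rules that reflect over provability, and it stays consistent by forbidding any world to reflect over itself. We lift this prohibition by guarding reflection with Nakano's later modality, and we prove that the resulting natural deduction system is sound and complete for provability in arithmetic.

At a single world that reflects over itself, the valid schemes of the system are exactly the provability logic of Heyting arithmetic. Changing only the underlying propositional logic gives the provability logics of Peano arithmetic, of Heyting arithmetic with G\"odel--Dummett logic, and of Heyting arithmetic with each Gabbay--de Jongh logic of bounded branching. All are decidable. The logics of Peano and Heyting arithmetic were determined by Solovay and by Mojtahedi, whose theorems we do not use; the others appear to be new. The result extends to finite programs over finite, possibly cyclic, accessibility relations.
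\end{abstract}

\noindent
The following three schemes seem to have little in common:
\begin{align*}
\Box(\Box A\supset A)&\supset\Box A\\
\Box\neg\neg\Box A&\supset\Box\Box A\\
\Box(A\vee B)&\supset\Box(A\vee\Box B)
\end{align*}
Each becomes a theorem of Heyting arithmetic, $\HA$, when $A$ and $B$ are replaced by arithmetical sentences and $\Box$ is read as provability in $\HA$. The first is L\"ob's theorem, the second formalizes a case of Markov's rule, and the third is Leivant's weakening of the disjunction property \cite{leivant}. The schemes with this property form the \emph{provability logic} of $\HA$. For Peano arithmetic, $\PA$, L\"ob's scheme generates the whole logic \cite{solovay}. For $\HA$ the list goes on, and its extent was unknown for some fifty years. Mojtahedi \cite{mojtahedi} axiomatized it by adding $\Box A\supset\Box B$ to L\"ob's logic for all pairs $A,B$ in a preservation relation defined through projective formulas.

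Now take ordinary intuitionistic natural deduction and add two rules:
\[
\frac{\rhd(\cdot\vdash A)}{\Delta\vdash\Box A}
\qquad\qquad
\frac{\Delta\vdash\Box A\qquad \rhd(\cdot\vdash A)\longrightarrow\Delta\vdash C}{\Delta\vdash C}
\]
The long arrow is implication in the metatheory. If $\rhd$ is erased, these are the rules for necessity in Simmons and Toninho's constructive provability logic $\CPL$ \cite{st}, written for a world that is accessible only from itself and sees only itself. Such a world is forbidden in $\CPL$, because provability would then occur negatively in its own definition. The symbol $\rhd$ is Nakano's later modality \cite{nakano}, which is designed to make such definitions legitimate.

All three schemes are derivable from these two rules, although the rules mention neither double negation nor disjunction. We show that this is no accident. Add atomic \emph{facts}, which have rules of the same shape, and call a scheme valid when all its instances are derivable in every Kripke model of $\rhd$ of the kind defined below. Then \emph{the valid schemes are exactly the provability logic of $\HA$}.

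The same two rules work over other propositional logics. For $m\in\{0,1,2,\dots,\infty\}$ let $L_m$ be the logic of finite trees with branching at most $m$, and let $\HA_m$ be arithmetic based on $L_m$. Thus $\HA_0=\PA$, $\HA_1$ is G\"odel--Dummett arithmetic, and $\HA_\infty=\HA$. For every $m$, the rules over $L_m$ give exactly the provability logic of $\HA_m$, and this logic is decidable (Theorem~\ref{main}). To our knowledge these logics had not been determined for any $1\le m<\infty$.

Simmons and Toninho name the connection with provability logic as a motivation for $\CPL$, and they ask how their logic relates to the later modality. Our theorem addresses both points. It concerns the guarded system, and we make no completeness claim for the unguarded one.

\subsection*{Outline}

Section~\ref{sec:guard} explains what guarding means. Section~\ref{sec:gcpl} presents the guarded logic $\G_m$ and a way to establish non-derivability. Section~\ref{sec:cert} shows that the invalid schemes are those with a finite certificate. Section~\ref{sec:arith} connects certificates and derivations with arithmetic. Section~\ref{sec:char} assembles the main theorem and extends it to programs with many worlds, and Section~\ref{sec:conc} discusses related work.

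\section{A guarded reconstruction of reflection}\label{sec:guard}

\subsection{Clocks}

A later modality is an operator on meta-level propositions satisfying
\[
P\to\rhd P,\qquad \rhd(P\to P')\to\rhd P\to\rhd P',\qquad(\rhd P\to P)\to P .
\]
A metatheory with such an operator is naturally intuitionistic. We work with its Kripke models, so that our own reasoning is ordinary classical mathematics.

A \emph{clock} is a partial order $(K,\le)$ of \emph{stages}, with a converse well-founded relation $\ll$ contained in $\le$ such that
\[
k\le k'\ll l\le l'\quad\text{implies}\quad k\ll l' .
\]
In particular $\ll$ is transitive and irreflexive. At stage $k$, the statement $\rhd P$ means that $P$ holds at all $l\gg k$. A meta-level implication must hold at all $l\ge k$. Step-indexing \cite{birkedal} is the special case in which the stages form a chain.

We also need atomic propositions whose truth comes from outside, like the entries in the database of a logic program. We call them \emph{facts}. Each clock comes with a set $D(k)$ of facts for every stage, such that $k\le l$ implies $D(k)\subseteq D(l)$. Facts will correspond to $\Sigma_1$ sentences.

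\subsection{The underlying propositional logic}

Fix $m\in\{0,1,2,\dots,\infty\}$ for the rest of the paper. The logic $L_\infty$ is intuitionistic propositional logic. For finite $m$, the logic $L_m$ adds the scheme
\[
\bb_m:\qquad \bigwedge_{i=0}^m\big((A_i\supset B_i)\supset B_i\big)\supset\bigvee_{i=0}^m A_i,
\qquad\text{where }B_i=\bigvee_{j\ne i}A_j .
\]
Empty disjunctions are $\bot$ and empty conjunctions are $\bot\supset\bot$. So $L_0$ is classical logic and $L_1$ is G\"odel--Dummett logic.

We use one known fact: \emph{$L_m$ is sound and complete for Kripke models on finite trees in which each node has at most $m$ children}. This is standard for $m=0,\infty$. It is due to Dummett \cite{dummett} for $m=1$ and to Gabbay and de Jongh \cite{gdj} for the other values. Our trees grow upward from the root.

\section{$\G_m$, Guarded constructive provability logic}\label{sec:gcpl}

Propositions are built from ordinary atoms $Q$ and facts $F$:
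\[
A,B,C::=Q\mid F\mid\bot\mid A\wedge B\mid A\vee B\mid A\supset B\mid\Box A\mid\Diamond A .
\]
Those of the forms $F$, $\Box A$ and $\Diamond A$ are called \emph{reflective}, and $S$ ranges over them.

Fix a clock, a finite set of worlds with an \emph{arbitrary} accessibility relation $\prec$, and a finite set $\Gamma$ of judgments $C[w]$, the \emph{program}. Put $\Gamma_w=\{C: C[w]\in\Gamma\}$. The judgment $\Delta\vdash_k A[w]$ says that $A$ is derivable at world $w$ and stage $k$ from the program and a finite set $\Delta$ of local hypotheses. Reflection sees the program but not $\Delta$.

Each reflective proposition has a condition under which it \emph{holds}:
\begin{align*}
k\models F[w]&\quad\text{iff}\quad F\in D(k),\\
k\models\Box A[w]&\quad\text{iff}\quad\text{for all $w'\succ w$ and all $l\gg k$, }\ \cdot\vdash_l A[w'],\\
k\models\Diamond A[w]&\quad\text{iff}\quad\text{for some $w'\succ w$ and all $l\gg k$, }\ \cdot\vdash_l A[w'].
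\end{align*}
These conditions persist along $\le$. The system $\G_m$ has the usual intuitionistic rules for $\bot,\wedge,\vee,\supset$, each at a fixed world and stage. It has the axioms $\bb_m$ if $m$ is finite. Its remaining rules are
\[
\frac{A\in\Delta\cup\Gamma_w}{\Delta\vdash_k A[w]}\;\mathit{hyp}
\qquad\qquad
\frac{k\models S[w]}{\Delta\vdash_k S[w]}\;RI
\]
\[
\frac{\Delta\vdash_k S[w]\qquad\forall l\ge k.\ \ l\models S[w]\longrightarrow\Delta\vdash_l C[w]}{\Delta\vdash_k C[w]}\;RE
\]

This is a sound definition. Rank the stages by $\rho(k)=\sup\{\rho(l)+1:l\gg k\}$, and note that $l\ge k$ implies $\rho(l)\le\rho(k)$. The relation $\models$ at stages of a given rank depends only on derivability at lower ranks. Once it is known, derivability at the given rank is an ordinary inductive definition.

If we keep one stage, omit facts and read $l\gg k$ as $l=k$, then for $m=\infty$ we recover the rules of $\CPL$, with conjunction and disjunction added. That reading relies on $\prec$ being converse well-founded. The guarded one does not.

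\begin{theorem}[Defining principles of $\G_m$]\label{meta}~
\begin{itemize}
\item Hypothesis: if $A\in\Delta$, then $\Delta\vdash_k A[w]$.
\item Weakening: if $\Delta\subseteq\Delta'$, $k\le l$ and $\Delta\vdash_k A[w]$, then $\Delta'\vdash_l A[w]$.
\item Substitution: if $\Delta\vdash_k A[w]$ and $\Delta,A\vdash_k C[w]$, then $\Delta\vdash_k C[w]$.
\end{itemize}
\end{theorem}

\begin{proof}
The first is a rule. The second follows by induction on the derivation, using persistence of $\models$ for $RI$ and transitivity of $\le$ for $RE$. The third follows from the rules for implication.
\end{proof}

\subsection{Types and trees}

Let $\Phi$ be a finite set of propositions closed under subformulas. A \emph{type} is a subset $x$ of $\Phi$, and $r(x)$ is the set of its reflective members. For a type $x$ and a set $E$ of types, put
\[
\nu_x=\bigwedge x\supset\bigvee(\Phi\setminus x),\qquad\qquad\chi_E=\bigwedge_{x\notin E}\nu_x .
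\]
A type $x$ is a \emph{base} for a set $Y$ of types if, with $z=\bigcap Y$ (and $z=\Phi$ when $Y$ is empty), the following hold for propositions in $\Phi$:
\begin{itemize}
\item $x\subseteq z$ and $\bot\notin x$;
\item $A\wedge B\in x$ iff both $A,B\in x$, and $A\vee B\in x$ iff one of $A,B$ is in $x$;
\item $A\supset B\in x$ iff $A\supset B\in z$ and, if $A\in x$, then $B\in x$.
\end{itemize}
A base is determined by $z$ and by its atomic and reflective members.

In a propositional Kripke model we treat reflective propositions as atoms. The type of a node is the set of members of $\Phi$ that it forces.

\begin{lemma}[Types]\label{types}~
\begin{enumerate}
\item In a finite tree model, the type of a node is a base for the set of types of its children.
\item A node forces $\chi_E$ iff all nodes at or above it have types in $E$.
\item If $\chi_E\supset\nu_x$ is not a theorem of $L_m$, then $x$ is a base for some set of at most $m$ members of $E$, each properly containing $x$.
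\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 restates the forcing clauses. Part 2 holds because a node refutes $\nu_x$ exactly when some node at or above it has type $x$. For part 3, take a finite tree countermodel with branching at most $m$. Above a node forcing $\chi_E$, choose a topmost node of type $x$, and let the set consist of the types of its children.
\end{proof}

We will use part 2 silently to verify intuitionistic implications. For example, $\chi_E\supset A$ is a theorem whenever $A\in\bigcap E$.

A \emph{tree over} a clock is a finite tree with at most $m$ children per node, a monotone map $\pi$ from nodes to stages, and a monotone valuation of the ordinary atoms. Given a world $w$, it becomes a Kripke model: a node $a$ forces $S$ iff $\pi(a)\models S[w]$. The tree is \emph{above $k$} if $\pi(\text{root})\ge k$.

\begin{theorem}[Trees]\label{trees}
$\Delta\vdash_k A[w]$ iff every tree above $k$ whose root forces $\Delta\cup\Gamma_w$ also forces $A$ at its root.
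\end{theorem}

\begin{proof}
The forward direction is an induction on the derivation. For $RE$, the root $a$ forces $S$, so $\pi(a)\models S[w]$, and we use the premise for $l=\pi(a)$.

For the converse, replace $A$ by $\bigwedge(\Delta\cup\Gamma_w)\supset A$. It then suffices to refute $A$ in a tree above $k$, assuming $\nvdash_k A$. We omit $[w]$. Let $\Phi$ consist of the subformulas of $A$, and let $E(l)=\{x:\ \nvdash_l\nu_x\}$. Since $\vdash_k\chi_{E(k)}$, some member of $E(k)$ omits $A$. We show, by downward induction on $x$ and for all $k$ at once, that each $x\in E(k)$ is the type of the root of a tree above $k$.

We have $x\nvdash_k\bigvee(\Phi\setminus x)$. Apply $RE$ contrapositively to the members of $r(x)$ in turn. This gives $l\ge k$ such that all of $r(x)$ holds at $l$ and $x\in E(l)$. No other reflective member of $\Phi$ holds at $l$, since otherwise $RI$ would derive $\nu_x$.

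As $\vdash_l\chi_{E(l)}$ and $\nvdash_l\nu_x$, Lemma~\ref{types} makes $x$ a base for a set $Y\subseteq E(l)$ of at most $m$ larger types. The induction hypothesis gives a tree above $l$ for each member of $Y$. Join these under a new root at stage $l$, forcing the ordinary atoms in $x$. Its type is a base for $Y$ with the same atomic and reflective members as $x$, so it is $x$.
\end{proof}

\subsection{Examples}\label{sec:ex}

Until Section~\ref{sec:many} we consider the \emph{solitary} system: one world, accessible from itself, with the empty program. There $\Diamond$ and $\Box$ coincide, so we drop $\Diamond$ and $[w]$. A \emph{substitution} replaces ordinary atoms by propositions. We call $A$ \emph{valid} if $\vdash_k\theta A$ for every substitution $\theta$ and every stage $k$ of every clock.

By $RE$ and $RI$, to derive $\Box A\supset\Box B$ everywhere it suffices to show that $k\models\Box A$ always implies $k\models\Box B$. L\"ob's scheme follows by induction along $\ll$.

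For the second scheme of the introduction, suppose $l\not\models\Box A$. The one-node tree at $l$ refutes $\neg\neg\Box A$. Hence $\vdash_l\neg\neg\Box A$ implies $\vdash_l\Box A$.

For Leivant's scheme, let $m\ge2$. Two trees above $l$ that refute $A$ and $B$ can be joined under a root at $l$. So $\vdash_l A\vee B$ implies $\vdash_l A$ or $\vdash_l B$. In the second case weakening gives $l\models\Box B$. In both cases $\vdash_l A\vee\Box B$.

For $m=1$ Leivant's scheme fails. Take stages $k<l<l_1,l_2$ with $l_1,l_2$ incomparable, let $\ll$ be $<$, and let $F_i$ hold only at $l_i$. With $A=F_1\supset F_2$ and $B=F_2\supset F_1$, the proposition $A\vee B$ is a theorem of $L_1$, but the two-node tree over $l<l_1$ refutes $A\vee\Box B$. We can still put a new root under a \emph{single} tree, and this validates
\[
\Box(\Box A\vee\neg\Box A)\supset\Box(\Box A\vee\Box\neg\Box A),
\]
which is not a provability principle of $\PA$ (take $A=\bot$). Theorem~\ref{main} will therefore show that the provability logic of G\"odel--Dummett arithmetic is incomparable with those of both $\HA$ and $\PA$.

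\section{Certificates of invalidity}\label{sec:cert}

Let $\Phi$ be the set of subformulas of $A$. For a nonempty set $E$ of types, put $b(E)=r(\bigcap E)$. A \emph{certificate} for $A$ is a family $\mathcal E$ of nonempty sets of types with the following properties.
\begin{itemize}
\item[(C0)] Some member of some $E\in\mathcal E$ omits $A$.
\item[(C1)] If $E\in\mathcal E$, $Y\subseteq E$ and $|Y|\le m$, then $Y$ has a base $x\in E$ with $r(x)=b(E)$.
\item[(C2)] If $x\in E\in\mathcal E$, there is $E'\subseteq E$ in $\mathcal E$ such that $x\in E'$, $b(E')=r(x)$, and $x$ is a base for a set of at most $m$ members of $E'$ that properly contain $x$.
\item[(C3)] If $E\in\mathcal E$ and $\Box B\in\Phi\setminus b(E)$, there is $E'\subsetneq E$ in $\mathcal E$ such that $B\notin\bigcap E'$, while $C\in\bigcap E'$ for all $\Box C\in b(E)$.
\end{itemize}
One should think of $E$ as the set of types that are still possible at some stage.

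\begin{theorem}[From clocks to certificates]\label{clockcert}
If $A$ is not valid, it has a certificate.
\end{theorem}

\begin{proof}
Suppose $\nvdash_k\theta A$. The $\theta$-type of a node is the set of $C\in\Phi$ for which it forces $\theta C$. It is a base for the $\theta$-types of the children. Let $E(l)$ be the set of $\theta$-types of roots of trees above $l$, and let $\mathcal E$ consist of all the sets $E(l)$. These sets shrink as $l$ grows. By Theorem~\ref{trees}, $C\in\bigcap E(l)$ iff $\vdash_l\theta C$, which gives (C0). The one-node tree at $l$ shows that $E(l)$ is nonempty and that $b(E(l))=\{S\in\Phi:l\models\theta S\}$.

For (C1), join trees for the members of $Y$ under a root at $l$ that forces no ordinary atoms. For (C2), choose a topmost node $a$ of $\theta$-type $x$ in a tree above $l$, and take $E'=E(\pi(a))$. For (C3), choose $l'\gg l$ that is $\ll$-maximal subject to $\nvdash_{l'}\theta B$. Then $l'\models\Box\theta B$, so $E(l')\ne E(l)$, and $E'=E(l')$ is as required.
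\end{proof}

For the converse we must produce a substitution. We assign types to the nodes of every tree, and then show that the assignment can be expressed by propositions.

\begin{theorem}[From certificates to clocks]\label{certclock}
If $A$ has a certificate, then $\nvdash_k\theta A$ for some stage $k$ of a finite clock and some $\theta$ whose values are built from facts by $\bot,\wedge,\vee,\supset$.
\end{theorem}

\begin{proof}
\emph{The clock.} The stages are the pairs $k=(E_k,x_k)$ with $x_k\in E_k\in\mathcal E$ and $r(x_k)=b(E_k)$. Define
\begin{align*}
k\le l&\quad\text{iff}\quad E_k\supsetneq E_l,\ \text{ or }E_k=E_l\text{ and }x_k\subseteq x_l,\\
k\ll l&\quad\text{iff}\quad E_k\supsetneq E_l\ \text{ and }C\in\textstyle\bigcap E_l\text{ for all }\Box C\in b(E_k).
\end{align*}
Take a fresh fact $F_j$ for each stage $j$. Let $D(k)$ consist of the facts in $b(E_k)$ and the $F_j$ with $j\le k$. This is a clock, because $b(E)$ and $\bigcap E$ grow as $E$ shrinks.

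\medskip\noindent\emph{Labels.} A label is a pair of a stage and a type, and labels are ordered componentwise. In any tree over the clock we give each node $a$ a label $\ell(a)=(\pi(a),t(a))$, starting from the leaves. Let $k=\pi(a)$ and let $Z(a)$ be the set of labels of the nodes strictly above $a$.
\begin{itemize}
\item[(i)] If $Z(a)$ has a least element, and its stage is $k$, then $\ell(a)$ is that element.
\item[(ii)] Otherwise $t(a)$ is a base $x\in E_k$ for the types occurring in $Z(a)$, with $r(x)=b(E_k)$. We take $x_k$ if it qualifies, and otherwise the first such base in a fixed enumeration.
\end{itemize}
By induction from the leaves, labels are monotone and
\begin{equation}\label{inv}
t(a)\in E_{\pi(a)},\quad r(t(a))=b(E_{\pi(a)}),\quad t(a)\text{ is a base for }\{t(c):c\text{ a child of }a\}.
\end{equation}
Indeed, the types in $Z(a)$ have the same intersection as those of the children, and the latter are at most $m$ members of $E_k$. In case (ii) a base therefore exists by (C1). In case (i) the intersection is $t(a)$ itself, and any base $x$ is also a base for $\{x\}$. Note that $\ell(a)$ depends only on $\pi(a)$ and $Z(a)$.

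Every stage $k$ has a \emph{canonical tree}, whose root has label $(k,x_k)$. We argue by downward induction on $k$. By (C2), $x_k$ is a base for at most $m$ larger types $y\in E_k$. By (C2) again, each $y$ is the type $x_l$ of a stage $l>k$. Join the canonical trees of these stages under a root at $k$. Case (ii) applies there and selects $x_k$.

\medskip\noindent\emph{Definability.} List all labels as $u_1,u_2,\dots$, with larger labels first, and put $U_i=\{u_1,\dots,u_i\}$. We construct propositions $G_i$ and $N_i$ from the facts $F_j$ so that, in every tree,
\begin{itemize}
\item $a$ forces $G_i$ iff $\ell(a)\in U_i$;
\item $a$ forces $N_i$ iff no node at or above $a$ has label $u_i$.
\end{itemize}
Put $G_0=\bot$. For $i\ge1$, let $k$ be the stage of $u_i$, let $G=G_{i-1}$, and let $O=\bigvee_{j\not\le k}F_j$. A node is at stage $k$ iff it forces $F_k$ and does not force $O$. Let $\mathcal Z$ be the collection of those $Z\subseteq U_{i-1}$ for which rules (i) and (ii), applied to $k$ and $Z$, yield $u_i$. Define
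\begin{align*}
H_Z&=O\vee G\vee\bigvee_{u_j\in Z}N_j,\\
N_i&=\bigwedge_{Z\in\mathcal Z}\Big(\Big(F_k\wedge\bigwedge_{u_j\in U_{i-1}\setminus Z}N_j\wedge(H_Z\supset G)\Big)\supset H_Z\Big),\\
G_i&=\big((O\vee N_i)\supset G\big)\wedge\Big(G\vee\Big(F_k\wedge\bigwedge_{j<i,\ u_j\not\ge u_i}N_j\Big)\Big).
\end{align*}

We check $N_i$ first. A topmost node $a$ with label $u_i$ has $Z=Z(a)\in\mathcal Z$. It does not force $H_Z$, and all nodes strictly above it force $G$. So it forces the antecedent of the conjunct for $Z$ and refutes that conjunct.

Conversely, suppose a node forces the antecedent for some $Z\in\mathcal Z$ but not $H_Z$. It does not force $G$, so we can choose a topmost node $a$ at or above it that does not force $G$. Then $a$ forces the antecedent, and hence does not force $H_Z$. So $\pi(a)=k$, and the labels from $U_{i-1}$ occurring at or above $a$ are exactly those in $Z$. By the choice of $a$ this says $Z(a)=Z$, and therefore $\ell(a)=u_i$.

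Next we check $G_i$. A node with label in $U_{i-1}$ forces $G$, and so forces $G_i$. A node with label $u_i$ forces the second conjunct by monotonicity of labels. It forces the first because each node at or above it either forces $G$ or has label $u_i$ and so does not force $O\vee N_i$.

Conversely, suppose $a$ forces $G_i$ but not $G$. By induction from the leaves, $Z(a)\subseteq U_i$. The two conjuncts show that $\pi(a)=k$, that $u_i$ occurs at or above $a$, and that every member of $Z(a)$ is $\ge u_i$. So either $\ell(a)=u_i$ outright, or $u_i$ is the least element of $Z(a)$ and rule (i) gives $\ell(a)=u_i$.

\medskip\noindent\emph{The substitution.} Let $\theta Q$ be the conjunction of those $N_i$ for which the type of $u_i$ omits $Q$. We claim that for all $C\in\Phi$, in every tree,
\[
a\text{ forces }\theta C\quad\text{iff}\quad C\in t(a).
\]
We use induction on $C$. For ordinary atoms the claim follows from the property of $N_i$ and monotonicity of $t$. For facts and connectives it follows from (\ref{inv}), with a side induction from the leaves in the case of implication.

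For $C=\Box B$, by (\ref{inv}) we must show that $k\models\Box\theta B$ iff $\Box B\in b(E_k)$. Suppose $\Box B\in b(E_k)$ and $l\gg k$. The root of a tree above $l$ has $t(\text{root})\in E_l$, so this type contains $B$. Hence $\vdash_l\theta B$, by the induction hypothesis and Theorem~\ref{trees}. If instead $\Box B\notin b(E_k)$, then (C3) and (C2) give a stage $l\gg k$ with $B\notin x_l$. Its canonical tree refutes $\theta B$, so $\nvdash_l\theta B$.

Finally, (C0) and (C2) give a stage $k$ with $A\notin x_k$. Its canonical tree shows that $\nvdash_k\theta A$.
\end{proof}

\section{Reflection in arithmetic}\label{sec:arith}

Let $T=\HA_m$ be $\HA$ together with the universal closures of all arithmetical instances of $\bb_m$; for $m=\infty$ nothing is added. Thus $\HA\subseteq T\subseteq\PA$. Let $T_n$ consist of the axioms of $T$ with code below $n$ and a fixed finite set of axioms of $\HA$ that suffices for equality reasoning and for provable $\Sigma_1$-completeness. We write $\Prov$ and $\Prov_n$ for the usual provability predicates of $T$ and $T_n$. Free variables inside them are replaced by numerals. We count as $\Sigma_1$ the formulas built from bounded ones by $\wedge,\vee,\exists$. As usual, a proof with code $s$ is a $T_s$-proof, and proofs can be padded to have arbitrarily large codes.

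Besides the diagonal lemma and L\"ob's theorem, we use three standard facts. Each is verifiable in $\HA$.
\begin{itemize}
\item \emph{$\Sigma_1$-completeness:} $\HA\vdash\varphi\to\Prov_n(\varphi)$ for $\Sigma_1$ sentences $\varphi$.
\item \emph{Essential reflexivity:} $T\vdash\Prov_n(\varphi)\to\varphi$ for each $n$ and each sentence $\varphi$. This follows from reflection for intuitionistic predicate logic in $\HA$; see \cite{troelstra,visser}.
\item \emph{Conservativity:} every $\Pi_2$ theorem of $\PA$, and so every $\PA$-provable implication between $\Sigma_1$ sentences, is a theorem of $\HA$ \cite{friedman}.
\end{itemize}

A \emph{realization} $\sigma$ sends ordinary atoms to arbitrary arithmetical sentences and facts to $\Sigma_1$ sentences. It commutes with $\bot,\wedge,\vee,\supset$ and satisfies $\sigma\Box A=\Prov(\sigma A)$.

\subsection{Bases in arithmetic}

Both directions of the main theorem rest on the next lemma. It is the arithmetical counterpart of joining trees under a new root.

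\begin{lemma}[Bases]\label{base}
Let $\Phi$ be finite and closed under subformulas. Let $\tau$ be any map from propositions to sentences that commutes with $\bot,\wedge,\vee,\supset$ and sends reflective propositions to $\Sigma_1$ sentences. Call a type $x$ \emph{$n$-possible} if $\neg\Prov_n(\tau\nu_x)$. For each $n$, $\PA$ proves:
\begin{quote}
every set $Y$ of at most $m$ types, all $n$-possible, has an $n$-possible base $x$ such that $r(x)$ consists of the reflective $S\in\Phi$ for which $\tau S$ is true.
\end{quote}
Moreover, $\HA$ proves that this is provable in $\PA$ for every $n$.
\end{lemma}

\begin{proof}
Fix $n$ and one of the finitely many sets $Y$, and argue in $\PA$. For $y\in Y$, use Lindenbaum's construction, which is arithmetically definable, to extend $T_n\cup\tau[y]$ to a maximal set $\Theta_y$ of sentences that does not intuitionistically derive $\bigvee\tau[\Phi\setminus y]$. This set is deductively closed and contains a disjunct of each of its disjunctions. For $C\in\Phi$, it contains $\tau C$ iff $C\in y$. Let $\Theta$ be the intersection of the $\Theta_y$, or the set of all sentences if $Y$ is empty.

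For each formula $\varphi$ define a formula $\varphi^\circ$ with the same free variables. The translation fixes atomic formulas and $\bot$, commutes with $\wedge,\vee,\exists$, and satisfies
\[
(\varphi\to\psi)^\circ=(\varphi^\circ\to\psi^\circ)\wedge\big((\varphi\to\psi)\in\Theta\big),
\qquad
(\forall v\,\varphi)^\circ=\forall v\,\varphi^\circ\wedge\big((\forall v\,\varphi)\in\Theta\big).
\]
In the membership statements, numerals are substituted for free variables. We establish four properties.

(1) \emph{$\varphi^\circ$ implies $\varphi\in\Theta$.} Use induction on $\varphi$; true atomic sentences are provable in $T_n$.

(2) \emph{For $\Sigma_1$ formulas, $\varphi^\circ$ is equivalent to $\varphi$.} Use induction again. Implications and universal quantifiers occur only within bounded formulas, where their true instances belong to $\Theta$ by $\Sigma_1$-completeness.

(3) \emph{$\varphi^\circ$ holds for each axiom $\varphi$ of $T_n$.} The axiom and its numerical instances lie in $\Theta$. The universal closures of quantifier-free axioms are therefore covered by (2). For an induction axiom on $\psi$, assume the translated premises. Induction in $\PA$ gives $\forall v\,\psi^\circ$, and (1) with the axiom itself gives $(\forall v\,\psi)\in\Theta$.

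For a numerical instance of $\bb_m$, suppose that the translated antecedent holds and that no $A_i^\circ$ does. By (1) the antecedent lies in each $\Theta_y$, so each $\Theta_y$ contains some $A_{j(y)}$. Since $|Y|\le m$, some $i\le m$ differs from every $j(y)$. Then $B_i\in\Theta$, so $(A_i\to B_i)\in\Theta$. As $A_i^\circ$ fails, $(A_i\to B_i)^\circ$ holds. The antecedent now gives $B_i^\circ$, and hence some $A_j^\circ$, a contradiction.

(4) \emph{For each fixed sentence $\varphi$, $\Prov_n(\varphi)$ implies $\varphi^\circ$.} By cut elimination there is a cut-free intuitionistic proof of $\varphi$ from the finitely many axioms of $T_n$. It contains only term instances of subformulas of these fixed sentences, so a single arithmetical formula defines $(\cdot)^\circ$ throughout it. By induction on the proof, each numerical instance of each sequent carries the translations of its assumptions to that of its conclusion. In the right rules for $\to$ and $\forall$, the membership conjunct follows from (1) and the deductive closure of $\Theta$. Now apply (3).

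Put $x=\{C\in\Phi:(\tau C)^\circ\}$. By (1) and the definition of the translation, $x$ is a base for $Y$. By (2), $r(x)$ is as required. Since $(\tau\nu_x)^\circ$ fails, (4) shows that $x$ is $n$-possible.

The $\PA$-proof just described is constructed from $n$ by primitive recursion on the axioms of $T_n$ and their subformulas. This gives the last claim.
\end{proof}

\subsection{From unprovability to certificates}

For a sentence $\varphi$ and a finite set $\Psi$ of sentences, write $\varphi\pres\Psi$ if
\[
\HA\vdash\forall n\,\exists n'\ \Prov\Big(\Prov_n(\varphi)\to\bigvee_{\psi\in\Psi}\Prov_{n'}(\psi)\Big).
\]
We omit the braces when $\Psi$ is a singleton.

\begin{lemma}[Preservation]\label{pres}~
\begin{itemize}
\item[(a)] $\varphi\pres\varphi$ and $\varphi\pres\Prov(\varphi)$.
\item[(b)] If $\varphi\pres\Psi$, and $\psi\pres\Psi'$ for each $\psi\in\Psi$, then $\varphi\pres\Psi'$. Also, $\Psi$ may be enlarged.
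\item[(c)] If $\varphi\pres\psi$ and $T\vdash\varphi\wedge\psi\to\xi$, then $\varphi\pres\xi$.
\item[(d)] If $\varphi\pres\Psi$ and $\beta$ is $\Sigma_1$, then $(\beta\to\varphi)\pres(\beta\to\bigvee\Psi)$.
\item[(e)] If $\varphi\pres\Psi$, then $\HA\vdash\Prov(\varphi)\to\Prov(\bigvee\Psi)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from $\Sigma_1$-completeness, and (b) and (c) by taking maxima of the indices. For the other two, argue in $\HA$ and fix $n$. The hypothesis and essential reflexivity give
\[
T\vdash\Prov_n(\varphi)\to\bigvee\Psi .
\]
If $\Prov_n(\varphi)$ holds, then $T$ proves it, and this gives (e). For (d), $\Sigma_1$-completeness and the displayed statement show that $T$ proves $\Prov_n(\beta\to\varphi)\to(\beta\to\bigvee\Psi)$. Some $T_{n'}$ proves this, and $T$ proves that it does. By $\Sigma_1$-completeness again, $T\vdash\Prov_n(\beta\to\varphi)\to\Prov_{n'}(\beta\to\bigvee\Psi)$.
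\end{proof}

\begin{theorem}[From arithmetic to certificates]\label{arithcert}
If $T\nvdash\sigma A$ for some realization $\sigma$, then $A$ has a certificate.
\end{theorem}

\begin{proof}
We identify propositions with their images under $\sigma$. Call a set $E$ of types \emph{reducible} if $\chi_E\pres\{\chi_{E'}:E'\subsetneq E\}$. The empty set is reducible, because $\chi_\emptyset$ is contradictory and $T\vdash\neg\Prov_n(\bot)$. Let $\mathcal E$ be the family of irreducible sets. Induction on $E$, using (a) and (b), gives
\begin{equation}\label{split}
\chi_E\pres\{\chi_{E'}:E'\subseteq E,\ E'\in\mathcal E\}\qquad\text{for every }E .
\end{equation}
Since $\chi_E\wedge\nu_x$ is equivalent to $\chi_{E\setminus\{x\}}$, part (c) gives
\begin{equation}\label{irr}
\chi_E\not\pres\nu_x\qquad\text{whenever }x\in E\in\mathcal E .
\end{equation}

(C0). Apply (\ref{split}) to the set of all types, whose $\chi$ is an empty conjunction. By (e) and the soundness of $\HA$, we get $T\vdash\bigvee_{E\in\mathcal E}\chi_E$. If all members of all $E\in\mathcal E$ contained $A$, then $T$ would prove $A$.

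(C1). Suppose the condition fails for $E$ and $Y$. Fix $n$, and argue in $\PA$ under the assumption $\Prov_n(\chi_E)$. All $n$-possible types then lie in $E$. If every member of $Y$ is $n$-possible, Lemma~\ref{base} gives a base $x\in E$ for $Y$ whose reflective members are true. We have $r(x)\supseteq b(E)$, and equality is excluded. So some true reflective $S$ is omitted by some $y\in E$. Then $\Prov_n(S)$, and hence $\Prov_n(\nu_y)$. In every case, therefore, some member of $E$ is not $n$-possible. We have shown that
\[
\PA\vdash\Prov_n(\chi_E)\to\bigvee_{y\in E}\Prov_n(\chi_{E\setminus\{y\}}).
\]
By conservativity $T$ proves this too, and $\HA$ verifies all of this for every $n$. So $E$ is reducible, a contradiction.

(C2). Let $x\in E\in\mathcal E$. Put $\beta=\bigwedge r(x)$ and $E_0=\{y\in E:r(x)\subseteq y\}$. Then $\chi_E$ implies $\beta\supset\chi_{E_0}$. By (\ref{split}) for $E_0$ and parts (a)--(d),
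\[
\chi_E\pres\beta\supset\bigvee\{\chi_{E'}:E'\subseteq E_0,\ E'\in\mathcal E\}.
\]
If $x$ belonged to none of these $E'$, the right side would imply $\beta\supset\nu_x$, and hence $\nu_x$. This contradicts (\ref{irr}). So $x\in E'\subseteq E_0$ for some $E'\in\mathcal E$, and then $b(E')=r(x)$. By (\ref{irr}) for $E'$ and parts (a) and (c), $\chi_{E'}\supset\nu_x$ is not a theorem of $L_m$. Lemma~\ref{types} supplies the rest.

(C3). Let $E\in\mathcal E$ and $\Box B\in\Phi\setminus b(E)$. By (C1) with $Y=\emptyset$, there is $x\in E$ with $r(x)=b(E)$. Put
\[
E_0=\{y\in E:\Box B\in y,\text{ and }C\in y\text{ for all }\Box C\in b(E)\}.
\]
Since $x\notin E_0$, it suffices to find an irreducible $E'\subseteq E_0$ with $B\notin\bigcap E'$. Suppose there is none. Then (\ref{split}) gives $\chi_{E_0}\pres B$. By (d), (e) and L\"ob's theorem,
\[
\HA\vdash\Prov(\Box B\supset\chi_{E_0})\to\Box B .
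\]
Now $\chi_E$, together with the $C$ such that $\Box C\in b(E)$, implies $\Box B\supset\chi_{E_0}$. Hence $\HA\vdash\Prov(\chi_E)\wedge\bigwedge b(E)\to\Box B$. As $b(E)\subseteq x$ and $\Box B\notin x$, this gives $\HA\vdash\Prov(\chi_E)\to\nu_x$. So $\chi_E\pres\nu_x$ by (a) and (c), contradicting (\ref{irr}).
\end{proof}

\subsection{From non-derivability to unprovability}

\begin{theorem}[From clocks to arithmetic]\label{solovay}
Let $A$ contain no ordinary atoms, and suppose $A$ is not derivable at some stage of a finite clock. Then $T\nvdash\sigma A$ for some realization $\sigma$.
\end{theorem}

\begin{proof}
Add a fresh fact $F_*$ to every $D(k)$. By Theorem~\ref{trees} and induction on propositions, this does not affect propositions in which $F_*$ does not occur. Let $\Phi$ consist of $F_*$ and the subformulas of $A$.

Choose a tree refuting $A$. For each $\Box B\in\Phi$ and each stage $l$ with $\nvdash_l B$, choose a tree above $l$ refuting $B$. Let $M$ be the disjoint union of these finitely many trees. For $a\in M$ write $\nu_a$ for $\nu_x$, where $x$ is the type of $a$.

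\medskip\noindent\emph{A Solovay function.} We define a primitive recursive function $h$ whose values are a symbol $\mathit{start}$ and pairs $(a,n)$ with $a\in M$. The definition refers to $h$ itself, by diagonalization, through the sentences
\[
\lambda_k=\exists s\,\exists n\bigvee_{a:\ \pi(a)\ge k}h(s)=(a,n),
\qquad\qquad
\tau S=\bigvee_{k\models S}\lambda_k .
\]
We extend $\tau$ to all propositions by sending ordinary atoms to $\bot$ and commuting with the connectives. Put $h(0)=\mathit{start}$. The value $h(s+1)$ is given by the first clause that applies, with ties between nodes broken in a fixed order.
\begin{itemize}
\item \emph{Jump.} If $s$ is a $T$-proof of $\tau\nu_c$, and either $h(s)=\mathit{start}$ or $h(s)=(a,n)$ with $\pi(a)\ll\pi(c)$, then $h(s+1)=(c,s)$.
\item \emph{Step.} If $h(s)=(a,n)$ and $s$ is a $T_n$-proof of $\tau\nu_c$ for a child $c$ of $a$, then $h(s+1)=(c,n)$.
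\item \emph{Wait.} Otherwise $h(s+1)=h(s)$.
\end{itemize}
Provably in $\HA$, the stage of the current node never decreases, and $h(s)=(a,n)$ implies $\Prov_n(\tau\nu_a)$. There are at most $|K|$ jumps, and at most $|M|$ steps after each, so $\PA$ proves that $h$ has a limit. Let $\lambda=\tau F_*$. This sentence says that $h$ leaves $\mathit{start}$.

\medskip\noindent\emph{Claim 1. For each $n$, $\PA$ proves that the limit of $h$ is not a pair with second component $n$. This is verifiable in $\HA$.}

Argue in $\PA$, and suppose the limit is $(a,n)$. The types of the children of $a$ are $n$-possible, since otherwise $h$ would move again. A reflective $S\in\Phi$ has $\tau S$ true iff $\pi(a)\models S$. Lemma~\ref{base} gives an $n$-possible base for the types of the children, with the same reflective members as the type of $a$. As $\Phi$ contains no ordinary atoms, this base is the type of $a$. That contradicts $\Prov_n(\tau\nu_a)$, and proves the claim.

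Since $\PA$ is sound, it follows that $h$ in fact never leaves $\mathit{start}$. Therefore
\begin{equation}\label{never}
T\nvdash\tau\nu_a\qquad\text{for every }a\in M .
\end{equation}

\noindent\emph{Claim 2. $\HA\vdash\lambda_k\to\Prov(\bigvee_{l\gg k}\lambda_l)$.}

Argue in $\HA$, and suppose $h(s)=(a,n)$ with $\pi(a)\ge k$. Then $\PA$ proves this equation, and it proves the instance of Claim~1 for $n$. Steps preserve the second component, so $\PA$ proves that a jump occurs after time $s$. Such a jump reaches a stage $l\gg k$. Thus $\PA$ proves the $\Sigma_1$ sentence $\bigvee_{l\gg k}\lambda_l$, and by conservativity so does $T$.

\medskip\noindent\emph{Claim 3. If $\Delta\vdash_k C$, then $T\vdash\lambda_k\wedge\bigwedge\tau[\Delta]\to\tau C$.}

Use induction on the derivation. The propositional rules and $RI$ are immediate. For $RE$, comparing two witnessing times shows in $\HA$ that $\lambda_k\wedge\tau S$ implies $\bigvee\{\lambda_l:l\ge k,\ l\models S\}$. Each of these finitely many cases is covered by a premise of the rule.

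\medskip\noindent\emph{Claim 4. For $\Box B\in\Phi$, $\HA\vdash\lambda\to(\tau\Box B\leftrightarrow\Prov(\tau B))$.}

If $k\models\Box B$, then $\vdash_l B$ for all $l\gg k$, and Claims 2 and 3 give $\HA\vdash\lambda_k\to\Prov(\tau B)$. This is the forward direction. The backward direction is an implication between $\Sigma_1$ sentences, so we may argue in $\PA$. Assume $\lambda$ and $\Prov(\tau B)$, and let $(a,n)$ be the limit. If $\pi(a)\not\models\Box B$, then by the choice of $M$ some node $c$ with $\pi(c)\gg\pi(a)$ refutes $B$. Then $\tau B$ implies $\tau\nu_c$, so $h$ would jump. Hence $\pi(a)\models\Box B$, and $\tau\Box B$ holds.

\medskip
Let $\sigma$ be a realization with $\sigma F=\tau F$ for all facts. Using Claim~4 and $\HA\vdash\lambda\to\Prov(\lambda)$, induction on $C\in\Phi$ gives $\HA\vdash\lambda\to(\sigma C\leftrightarrow\tau C)$. Suppose $T\vdash\sigma A$. Then $T\vdash\tau F_*\to\tau A$. The root $a$ of the tree refuting $A$ has a type that contains $F_*$ and omits $A$. So $T\vdash\tau\nu_a$, contrary to (\ref{never}).
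\end{proof}

\section{Arithmetical characterization}\label{sec:char}

\subsection{One world}

\begin{theorem}[Arithmetical soundness and completeness]\label{main}
Let $m\in\{0,1,\dots,\infty\}$. For every proposition $A$ of the solitary system, the following are equivalent.
\begin{enumerate}
\item $A$ is valid in $\G_m$.
\item $\vdash_k\theta A$ for all stages $k$ of finite clocks and all $\theta$ whose values are built from facts by $\bot,\wedge,\vee,\supset$.
\item $\HA_m\vdash\sigma A$ for every realization $\sigma$.
\item $A$ has no certificate.
\end{enumerate}
These conditions are decidable.
\end{theorem}

\begin{proof}
Trivially 1 implies 2. Theorem~\ref{certclock} shows that 2 implies 4, and Theorem~\ref{clockcert} that 4 implies 1. Theorem~\ref{arithcert} shows that 4 implies 3. If 2 fails for $\theta$, Theorem~\ref{solovay} gives $\sigma$ with $\HA_m\nvdash\sigma\theta A$. The composite $\sigma\theta$ is a realization, so 3 fails. Finally, there are only finitely many candidate certificates for $A$, and each can be checked.
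\end{proof}

For propositions without facts, condition 3 defines the provability logic of $\HA_m$. For propositions without ordinary atoms it defines the $\Sigma_1$-provability logic, and there validity is simply derivability at all stages of all clocks.

\subsection{Programs and many worlds}\label{sec:many}

We return to a finite accessibility relation, a finite program $\Gamma$, and both modalities. The intended arithmetical meaning of a world $w$ is the theory $T+\gamma_w$, where $\gamma_w$ expresses the part of the program at $w$. Given a realization $\sigma$ and sentences $\gamma_w$, let $\sigma_w$ agree with $\sigma$ on atoms and facts, commute with the connectives, and satisfy
\[
\sigma_w\Box A=\bigwedge_{v\succ w}\Prov(\gamma_v\to\sigma_vA),
\qquad
\sigma_w\Diamond A=\bigvee_{v\succ w}\Prov(\gamma_v\to\sigma_vA).
\]
We require $T\vdash\gamma_w\leftrightarrow\bigwedge\sigma_w[\Gamma_w]$ for all $w$.

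Such sentences exist by the diagonal lemma, and they are unique up to provable equivalence. Indeed, let $\varepsilon$ say that two solutions are equivalent at every world. By induction on propositions, $\Prov(\varepsilon)$ implies that the two interpretations are equivalent. So $T\vdash\Prov(\varepsilon)\to\varepsilon$, and L\"ob's theorem applies. In particular, an unstratified clause such as $\neg\Box Q\supset Q$ at a reflexive world has a definite meaning.

\begin{theorem}[Programs]\label{many}
For any finite accessibility relation, finite program $\Gamma$ and judgment $A[w]$, the following are equivalent and decidable.
\begin{enumerate}
\item For every substitution $\theta$ of modality-free propositions, $\cdot\vdash_k\theta A[w]$ is derivable in $\G_m$ from the program $\theta\Gamma$, at every stage of every clock.
\item $\HA_m+\gamma_w\vdash\sigma_wA$ for every realization $\sigma$.
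\end{enumerate}
\end{theorem}

\begin{proof}
Given propositions $P_v$ of the solitary system, one for each world, define $C^w$ by fixing atoms and facts, commuting with the connectives, and putting
\[
(\Box B)^w=\bigwedge_{v\succ w}\Box(P_v\supset B^v),
\qquad
(\Diamond B)^w=\bigvee_{v\succ w}\Box(P_v\supset B^v).
\]
Consider the equations $P_w\leftrightarrow\bigwedge\{C^w:C\in\Gamma_w\}$. On the right the unknowns occur only under $\Box$. The de Jongh--Sambin theorem says that any such finite system has a computable explicit solution, provably in intuitionistic G\"odel--L\"ob logic (\cite{sambin}; see \cite[Section 2.12]{mojtahedi} for simultaneous equations). Fix such a solution. That logic is sound for $T$, so we may take $\gamma_w=\sigma P_w$. Condition 2 then says that $T$ proves every realization of $P_w\supset A^w$. By Theorem~\ref{main}, the equations are also valid in the solitary system.

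Fix a clock. We claim that, for all $C$ and $w$, the judgment $\cdot\vdash_k C[w]$ is derivable from $\Gamma$ iff $\vdash_k P_w\supset C^w$ in the solitary system. Use induction on $\rho(k)$. For $l\ge k$, the conditions $l\models S[w]$ refer only to stages of rank below $\rho(k)$. By the induction hypothesis, a node of a tree above $k$ therefore forces $C$ at world $w$ iff it forces $C^w$ in the solitary reading. In particular it forces $\Gamma_w$ iff it forces $P_w$. The claim follows from Theorem~\ref{trees}.

A modality-free substitution $\theta$ commutes with the translation, and the $\theta P_w$ solve the equations for $\theta\Gamma$. So condition 1 says that all modality-free instances of $P_w\supset A^w$ are derivable everywhere. This lies between conditions 1 and 2 of Theorem~\ref{main}, which completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conc}

Guarding the reflective rules of $\CPL$ removes the need for stratification, and the system that results captures formal provability exactly. The differences between the provability logics of $\PA$, $\HA$ and the theories $\HA_m$ between them come entirely from the propositional logic underneath. The rules for $\Box$ are the same in every case.

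\subsection{Related work}

The higher-order rules, and the idea of reflecting over provability in natural deduction, are due to Simmons and Toninho \cite{st}. The arithmetical side of our case $m=0$ is Solovay's \cite{solovay}. For $m=\infty$, the $\Sigma_1$-provability logic was determined by Ardeshir and Mojtahedi \cite{am}, building on Visser \cite{visser}. Visser and Zoethout \cite{vz} gave another proof through the logic of $A\supset\Box A$ and L\"ob's axiom, which is also the logic of $\rhd$. The decidability of the full provability logic of $\HA$, and its reduction to the $\Sigma_1$ case by a propositional substitution, are due to Mojtahedi \cite{mojtahedi}. We claim no novelty for these statements, although our argument proves them afresh. What is new is the identification with a natural deduction system, its extension to programs, and the cases $1\le m<\infty$. The propositional logics of the theories $\HA_m$ were studied in \cite{djvv}.

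The closest semantics is that of provability models \cite{mojtahedi,msm}, which attach a theory to each node and read $\Box$ as provability at accessible nodes. In our solitary system the theories are not part of the data: two rules generate them from the facts. Sterling and Ye \cite{sy} study a provability modality on definable propositions of arithmetic and show that it satisfies strong L\"ob induction.

Several of our tools adapt known ones. Trees with monotone maps are the semantics behind NNIL formulas \cite{nnil}. Bases are versions of Iemhoff's tight predecessors \cite{iemhoff}, and obtaining a substitution from an extension property follows Ghilardi \cite{ghilardi}. Lemma~\ref{base} combines Smory\'nski's gluing of models \cite{smorynski} with a formalized slash, in the manner of de Jongh's translation as used in \cite{visser}. The relation $\pres$ is a multiple-conclusion form of Visser's $\Sigma_1$-preservativity. Solovay functions that keep track of a finite subtheory appear in \cite{berarducci,am}.

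\subsection{Future work}

Lemma~\ref{base} uses the fact that $\bb_m$ survives when at most $m$ models are joined under a new root. Other intermediate logics, such as that of weak excluded middle, need a different argument, and we do not know whether guarded reflection over them gives the provability logic of the corresponding arithmetic. We have not given Hilbert-style axioms for the new logics, nor formalized our proofs in a proof assistant. It would also be worthwhile to let the stages record substitutions for eigenvariables, as a route to the quantifiers that the logic programming applications of $\CPL$ require.

\begin{thebibliography}{99}
\bibitem{am} M. Ardeshir and M. Mojtahedi. The $\Sigma_1$-provability logic of HA. \emph{Annals of Pure and Applied Logic} 169, 2018.
\bibitem{berarducci} A. Berarducci. The interpretability logic of Peano arithmetic. \emph{Journal of Symbolic Logic} 55, 1990.
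\bibitem{birkedal} L. Birkedal, R. E. M{\o}gelberg, J. Schwinghammer and K. St{\o}vring. First steps in synthetic guarded domain theory: step-indexing in the topos of trees. \emph{Logical Methods in Computer Science} 8(4), 2012.
\bibitem{dummett} M. Dummett. A propositional calculus with denumerable matrix. \emph{Journal of Symbolic Logic} 24, 1959.
\bibitem{friedman} H. Friedman. Classically and intuitionistically provably recursive functions. In \emph{Higher Set Theory}, Lecture Notes in Mathematics 669, 1978.
\bibitem{gdj} D. Gabbay and D. de Jongh. A sequence of decidable finitely axiomatizable intermediate logics with the disjunction property. \emph{Journal of Symbolic Logic} 39, 1974.
\bibitem{ghilardi} S. Ghilardi. Unification in intuitionistic logic. \emph{Journal of Symbolic Logic} 64, 1999.
\bibitem{iemhoff} R. Iemhoff. On the admissible rules of intuitionistic propositional logic. \emph{Journal of Symbolic Logic} 66, 2001.
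\bibitem{djvv} D. de Jongh, R. Verbrugge and A. Visser. Intermediate logics and the de Jongh property. \emph{Archive for Mathematical Logic} 50, 2011.
\bibitem{leivant} D. Leivant. \emph{Absoluteness of Intuitionistic Logic}. Mathematical Centre Tracts, Amsterdam, 1979.
\bibitem{mojtahedi} M. Mojtahedi. On the provability logic of HA. arXiv:2206.00445, 2022, revised December 2026.
\bibitem{msm} M. Mojtahedi and B. Sierra Miranda. Provability models. arXiv:2510.06696, 2025.
\bibitem{nakano} H. Nakano. A modality for recursion. In \emph{Logic in Computer Science}, 2000.
\bibitem{sambin} G. Sambin. An effective fixed-point theorem in intuitionistic diagonalizable algebras. \emph{Studia Logica} 35, 1976.
\bibitem{st} R. J. Simmons and B. Toninho. Constructive provability logic. arXiv:1205.6402, 2012.
\bibitem{smorynski} C. Smory\'nski. Applications of Kripke models. Chapter V of \cite{troelstra}.
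\bibitem{solovay} R. Solovay. Provability interpretations of modal logic. \emph{Israel Journal of Mathematics} 25, 1976.
\bibitem{sy} J. Sterling and L. Ye. A definability principle for coherent theories and computability structures in arithmetic. arXiv:2612.03871, 2026.
\bibitem{troelstra} A. S. Troelstra, editor. \emph{Metamathematical Investigation of Intuitionistic Arithmetic and Analysis}. Lecture Notes in Mathematics 344, 1973.
\bibitem{visser} A. Visser. Substitutions of $\Sigma^0_1$-sentences: explorations between intuitionistic propositional logic and intuitionistic arithmetic. \emph{Annals of Pure and Applied Logic} 114, 2002.
\bibitem{nnil} A. Visser, J. van Benthem, D. de Jongh and G. Renardel de Lavalette. NNIL, a study in intuitionistic propositional logic. In \emph{Modal Logic and Process Algebra}, CSLI, 1995.
\bibitem{vz} A. Visser and J. Zoethout. Provability logic and the completeness principle. \emph{Annals of Pure and Applied Logic} 170, 2019.
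\end{thebibliography}

\end{document}
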